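# The cost of globalizing inexact Newton–Krylov methods: nearly matching deterministic bounds for nonsingular nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many function values and Jacobian–vector products a deterministic method needs to solve a large square nonlinear system $g(x)=0$. The Jacobian is assumed to be $M$-Lipschitz on the whole space, with singular values in $[\mu,L]$. It need not be symmetric, and products with its transpose are allowed. Put $\kappa=L/\mu$ and $h=M\|g(x_0)\|/\mu^2$. A Krylov subspace method without line search reduces the residual by a factor $\varepsilon$ with $O(h+\kappa\sqrt h+\kappa\log(1/\varepsilon))$ evaluations and products. Our main result is that no deterministic method improves this bound by more than a factor $O(\log^6(3+h))$, provided that the dimension is large and $\kappa\ge C\log^2(3+h)$. For symmetric Jacobians the method needs no transposes, and the lower bound persists if the Jacobian bounds are imposed only on a convex neighbourhood of the Newton path.

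*Keywords:* Inexact Newton method; Krylov subspace method; Nonlinear equations; Global convergence; Lower complexity bounds

## 1. Introduction

We consider the system of nonlinear equations

$$g(x)=0,\qquad x\in\mathbf R^n,\tag{1.1}$$

where $g:\mathbf R^n\to\mathbf R^n$ has Jacobian $H(x)$ and the starting point is $x_0=0$. We make the classical assumptions of global Newton theory: for positive constants $\mu,L,M,R$ and all $x,y,v$,

$$\mu\|v\|\le\|H(x)v\|\le L\|v\|,\qquad \|H(x)-H(y)\|\le M\|x-y\|,\qquad \|g(0)\|\le R.\tag{1.2}$$

Norms are Euclidean. Under (1.2), Hadamard's theorem [13] shows that $g$ is a bijection, so (1.1) has exactly one solution. Its difficulty is described by the condition number and the Kantorovich number,

$$\kappa=L/\mu,\qquad h=MR/\mu^2.$$

Inexact Newton methods [3] solve the Newton equation $H(x_k)v=-g(x_k)$ approximately. With a Krylov inner solver they use the Jacobian only through products [1], and backtracking or trust regions make them globally convergent [5]. For symmetric Jacobians, Wang and Zhu [17] proposed to dispense with the line search and to rely on the GMRES iteration and an acceptance rule. Their proposal raises a question that does not depend on a particular algorithm: *how many products does global convergence have to cost?*

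Damped Newton and modified Gauss–Newton methods reach the region of fast convergence in $O(h)$ iterations [12,14]. A Krylov solve to fixed relative accuracy takes $O(\kappa)$ products. This gives the usual estimate $O(\kappa h+\kappa\log(1/\varepsilon))$. Levenberg–Marquardt regularization makes the inner problems cheaper, as exploited by Marumo, Okuno and Takeda [9]. One might hope that recycling Krylov information would remove the product of the two parameters altogether and give $O(h+\kappa\log(1/\varepsilon))$.

The lower bounds known to us do not exclude this. Linear systems need $\Omega(\kappa\log(1/\varepsilon))$ products [4,10]. The bounds for nonconvex minimization [2,19] concern scalar functions. Yudin and Gasnikov [18] bound the number of linearizations used by Gauss–Newton methods, with instances built from one equation in many unknowns. These nonlinear constructions do not supply square systems with uniformly nonsingular Jacobians.

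We answer the question in the following model. A *query* submits a pair $(x,v)$ and receives

$$g(x),\qquad H(x)v,\qquad H(x)^Tv.$$

Memory and all other computations are free. The model therefore covers difference quotients, line searches, trust regions, quasi-Newton updates and subspace recycling. Let $\mathcal N(\kappa,h,\varepsilon)$ be the least $K$ such that, in every dimension, some deterministic method with at most $K$ queries returns a point with $\|g(x)\|\le\varepsilon\|g(0)\|$ for every $g$ satisfying (1.2).

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $h>0$, $\Lambda=\ln(3+h)$, $\kappa\ge C\Lambda^2$ and $0<\varepsilon\le1/2$. Then*

$$c\left(\frac{h+\kappa\sqrt h}{\Lambda^6}+\kappa\ln\frac1\varepsilon\right)\le \mathcal N(\kappa,h,\varepsilon)\le C\left(h+\kappa\sqrt h+\kappa\ln\frac1\varepsilon\right).$$

*The upper bound holds for all $\kappa\ge1$.*

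For example, when $h=\kappa$, halving the residual costs $\kappa^{3/2}$ up to logarithms. The usual estimate gives $\kappa^2$, and the additive one would give $\kappa$. Some restriction on $\kappa$ is necessary, since $\kappa=1$ forces $g$ to be affine.

The upper bound combines known ideas [9,12]. The new part is the lower bound. It uses the resisting oracle of Nemirovsky and Yudin [11] in the zero-chain form of [2]. Hidden solution paths also underlie the fixed point bounds of [6], and linear chains were inserted between nonlinear stages in the minimax bounds of [8,20]. The difficulty here is to keep a square Jacobian uniformly invertible at *every* point, including points far from the hidden path. Composing $N$ nonlinear stages in sequence can multiply their distortions. We arrange the stages in a binary tree of depth $\log_2N$, joined by a map of $\mathbf R^3$ that loses almost nothing in either the forward or the inverse estimate.

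For symmetric systems with bounds on the whole space, a class also studied in [7,16] under related assumptions, we prove the upper bound but do not claim the nonlinear lower bound. Theorem 5.2 gives that lower bound under localized assumptions.

Section 2 describes the oracle argument and the algorithm. Section 3 constructs the hard systems and proves their properties. Section 4 proves global convergence and Theorem 1.1. Section 5 treats full derivative information and symmetric systems, and Section 6 concludes.

## 2. Preliminaries and algorithm description

From now on, $c$ and $C$ without subscripts denote positive absolute constants, except where $c$ is explicitly an argument of a map.

Only $\kappa$ and $h$ matter. Suppose that $G$ satisfies (1.2) with constants $\mu_0,L_0,M_0$ and $R_0=\|G(0)\|$, and that

$$L_0/\mu_0\le\kappa,\qquad M_0R_0/\mu_0^2\le h.\tag{2.1}$$

Then $aG(bx)$, with $a=R/R_0$ and $ab=\mu/\mu_0$, satisfies (1.2) with the prescribed constants. It therefore suffices to construct hard maps obeying (2.1).

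Divide the coordinates of $\mathbf R^{n_0}$ into ordered blocks. Let $E_k$ be the span of the first $k$ blocks, with $E_0=\{0\}$. We call $G:\mathbf R^{n_0}\to\mathbf R^{n_0}$ a *chain* if

$$y,v\in E_k\quad\Longrightarrow\quad G(y),\ G'(y)v,\ G'(y)^Tv\in E_{k+1}.\tag{2.2}$$

For $U\in\mathbf R^{n\times n_0}$ with orthonormal columns, put

$$G^U(x)=UG(U^Tx)+(I-UU^T)x.$$

If $\mu_0\le1\le L_0$, then $G^U$ satisfies (1.2) with the same constants as $G$. Moreover $\|G^U(x)\|\ge\|G(U^Tx)\|$.

**Lemma 2.1.** *Let $G$ be a chain and $n\ge n_0+2K+1$. For every deterministic method making at most $K$ queries, there is a $U$ such that its output $x$ on $G^U$ satisfies $U^Tx\in E_K$.*

**Proof.** We choose $U$ while the method runs. After $k$ queries, the columns belonging to the first $k$ blocks have been fixed. Every later column will be chosen orthogonal to the earlier columns and to all vectors submitted up to that time. The dimension is large enough for this.

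When query $k+1$ submits $(x,v)$, this rule guarantees $U^Tx,U^Tv\in E_k$. Now fix the columns of block $k+1$. By (2.2), the answer is determined by the columns fixed so far. When the method stops, choose the remaining columns orthogonal to its output as well. ∎

We next state the algorithm. Write $g_k=g(x_k)$, $H_k=H(x_k)$ and $K(A,b,i)=\operatorname{span}\{b,Ab,\dots,A^{i-1}b\}$.

**Algorithm 2.2.** The constants $\mu,L,M$ and the tolerance $\varepsilon$ are given. Set $x_0=0$ and $k=0$.

1. If $\|g_k\|\le\varepsilon\|g_0\|$, stop.
2. Set $\lambda_k=M\|g_k\|$ and $i_k=\big\lceil\sqrt{(L^2+\lambda_k)/(\mu^2+\lambda_k)}\,\big\rceil$.
3. By $i_k$ conjugate gradient steps, compute the minimizer $v_k$ of
$$Q_k(v)=\|g_k+H_kv\|^2+\lambda_k\|v\|^2$$
over $K(H_k^TH_k,H_k^Tg_k,i_k)$.
4. Set $x_{k+1}=x_k+v_k$, increase $k$ by one, and return to Step 1.

An iteration uses at most $2i_k+2$ queries. If $H_k$ is symmetric, the subspace in Step 3 lies in the GMRES subspace $K(H_k,g_k,2i_k)$. One may minimize over the latter without changing the analysis.

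## 3. Properties of the hard systems

### 3.1. A switching map

The following map combines two stages. Its arguments $a$ and $b$ measure their progress, and $c$ is an auxiliary unknown. Dots denote directional derivatives at a fixed point.

**Lemma 3.1.** *Let $0<\eta\le1/10$ and $\ell>0$. There is a smooth map $\Phi:(a,c,b)\mapsto(\sigma,\xi,\omega)$ of $\mathbf R^3$, with bounded derivatives of every positive order, such that:*

*(i) $\Phi$ is the identity on $\{a\le0,\ |c|\le\ell,\ |b|\le\ell\}$;*

*(ii) $\sigma\le b+3\ell/\eta$ everywhere;*

*(iii) $|\sigma_a|+|\sigma_b|\le1+4\eta$, $\ |\sigma_c|\le1$, $\ \|\Phi'\|\le C$ and $\|\Phi''\|\le C/\ell$;*

*(iv) at every point and in every direction,*

$$|\dot a|+|\dot b|\le(1+3\eta)|\dot\sigma|+3(|\dot\xi|+|\dot\omega|),\qquad |\dot c|\le2(|\dot\sigma|+|\dot\xi|+|\dot\omega|).$$

**Proof.** Fix a smooth function $\psi$ with $\psi(t)=0$ for $t\le-1$, $\psi(t)=t$ for $t\ge1$, and $0\le\psi''\le1$. Define

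$$\varphi(t)=t-\psi(t),\qquad \beta(t)=\psi(t+2)-\psi(t-2)-2,\qquad \alpha(t)=1-\psi'(\eta(t+8)+1).$$

The functions $\psi',\varphi',\beta',\alpha$ take values in $[0,1]$. In addition:

- $\varphi(t)\le\min\{t,0\}$, with $\varphi(t)=t$ for $t\le-1$.
- $|\beta|\le2$, $\beta(t)=t$ for $|t|\le1$, and $\beta'(t)=0$ for $|t|\ge3$.
- $|\alpha'|\le\eta$, $\alpha(t)=0$ for $t\ge-8$, and $\alpha(t)=1$ for $t\le-8-2/\eta$.

Let $\Phi_*$ be given by

$$\begin{aligned}
u&=a+c-\alpha(a-\varphi(b))\,\beta(c), &\qquad \sigma&=b+\varphi(u-b),\\
\omega&=b-u+\varphi(\sigma), & \xi&=c-\psi(u-\varphi(\omega)+2).
\end{aligned}\tag{3.1}$$

Then $\sigma\le\min\{u,b\}$. Substitution in (3.1) also gives

$$u\le\varphi(b)-5\quad\Longrightarrow\quad(\sigma,\xi,\omega)=(u,c,b).\tag{3.2}$$

If $a\le-3/\eta$ and $|b|,|c|\le1$, then $\varphi(b)\ge-1$, so $\alpha=1$ and $u=a$. By (3.2), $\Phi_*$ is the identity there.

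Introduce the numbers

$$\theta_1=\varphi'(u-b),\quad\theta_2=\varphi'(\sigma),\quad\theta_3=\varphi'(\omega),\quad\theta_4=\psi'(u-\varphi(\omega)+2),$$

all in $[0,1]$. We have

$$\sigma_a=\theta_1(1-\alpha'\beta),\qquad \sigma_b=1-\theta_1+\theta_1\alpha'\beta\varphi'(b),\qquad \sigma_c=\theta_1(1-\alpha\beta').$$

These give the first two bounds in (iii). By the chain rule, the derivatives of $\Phi_*$ of each positive order are bounded independently of $\eta$.

For (iv), differentiate the equations for $\sigma,\omega,\xi$ in (3.1) and solve:

$$\begin{aligned}
\dot b&=(1-\theta_1\theta_2)\dot\sigma+\theta_1\dot\omega,\\
\dot u&=(1+(1-\theta_1)\theta_2)\dot\sigma-(1-\theta_1)\dot\omega,\\
\dot c&=\dot\xi+\theta_4(\dot u-\theta_3\dot\omega).
\end{aligned}\tag{3.3}$$

The bound on $\dot c$ follows.

We claim that $\theta_4<1$ implies $\theta_1=\theta_2=1$. Indeed, $\theta_4<1$ gives $u<\min\{\omega,0\}-1$. Hence $\sigma\le u<-1$, so $\theta_2=1$ and $\omega=b-u+\sigma\le b$. It follows that $u<b-1$, so $\theta_1=1$.

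Thus either $\theta_4=1$, in which case $\dot u-\dot c=\theta_3\dot\omega-\dot\xi$, or else $\dot b=\dot\omega$ and $\dot u=\dot\sigma$. In both cases (3.3) yields

$$|\dot u-\dot c|+|\dot b|\le|\dot\sigma|+|\dot\xi|+2|\dot\omega|.\tag{3.4}$$

The definition of $u$ gives

$$\dot a=\dot u-\dot c+\alpha'\beta\,(\dot a-\varphi'(b)\dot b)+\alpha\beta'\dot c.$$

If $\alpha\beta'\ne0$, then $a<\varphi(b)-8$ and $|c|<3$. Since $\beta(c)$ lies between $0$ and $c$, we then have $u\le a+|c|<\varphi(b)-5$, and (3.2) gives $\dot c=\dot\xi$. So $|\alpha\beta'\dot c|\le|\dot\xi|$ at every point. Together with (3.4), this shows

$$(1-2\eta)(|\dot a|+|\dot b|)\le|\dot\sigma|+2|\dot\xi|+2|\dot\omega|,$$

which proves (iv) for $\Phi_*$. The map

$$\Phi(a,c,b)=\ell\,\Phi_*(a/\ell-3/\eta,\ c/\ell,\ b/\ell)+(3\ell/\eta,0,0)$$

has all the stated properties. ∎

### 3.2. The system

Fix integers $D\ge1$ and $m\ge0$, and put

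$$N=2^D,\qquad\eta=\frac1{10D}.$$

Take the complete binary tree with leaves $1,\dots,N$, ordered from left to right. The unknown $y$ consists of a vector $y_j=(y_{j,0},\dots,y_{j,m})$ for each leaf $j$, and scalars $c_1,\dots,c_{N-1}$. Write

$$p_j=y_{j,0},\qquad q_j=y_{j,m},\qquad d_j=q_j-p_j.$$

**The leaves.** For $m\ge1$, set $\hat y_{j,l}=y_{j,l}/\sqrt m$ if $l\in\{0,m\}$, and $\hat y_{j,l}=y_{j,l}$ otherwise. Define the linear residuals

$$z_{j,l}=m\sqrt N\,(\hat y_{j,l}-\hat y_{j,l-1}),\qquad l=1,\dots,m.$$

The Cauchy–Schwarz inequality gives $|\hat y_{j,l}-\hat y_{j,0}|\le\|z_j\|/\sqrt{mN}$. Hence

$$\sqrt N|d_j|\le\|z_j\|,\qquad \|y_j\|\le\sqrt3\,(|p_j|+\|z_j\|),\qquad \|z_j\|\le2m\sqrt N\|y_j\|.\tag{3.5}$$

For $m=0$ there are no such residuals, $d_j=0$, and (3.5) still holds.

**The tree.** Each node $\nu$ carries a progress function $s_\nu$ and a threshold $\tau_\nu$. At leaf $j$ they are

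$$s_\nu=p_j,\qquad \tau_\nu=\sqrt{1+d_j^2}.$$

Let $\nu$ have height $i\ge1$, left child $\nu'$ and right child $\nu''$. Let $j(\nu)$ be the last leaf below $\nu'$. The map $\nu\mapsto j(\nu)$ numbers the internal nodes from $1$ to $N-1$. Let $\Phi_i$ be the map of Lemma 3.1 with $\ell=\eta^22^i$. With $j=j(\nu)$, define

$$\begin{aligned}
(s_\nu-\tau_{\nu'},\ \xi_j,\ \omega_j)&=\Phi_i(s_{\nu'}-\tau_{\nu'},\ c_j,\ s_{\nu''}),\\
\tau_\nu&=\tau_{\nu'}+\tau_{\nu''}+3\eta2^i.
\end{aligned}\tag{3.6}$$

Write $s$ and $\tau$ for the functions at the root.

**The equations.** The map $G=G_{D,m}$ has one component for each unknown:

| Position | $p_1$ | $y_{j,l}$, $l\ge1$ | $c_j$ | $p_{j+1}$ |
|---|---|---|---|---|
| Component of $G$ | $s-10N$ | $z_{j,l}$ | $\xi_j$ | $\omega_j$ |

We order the coordinates leaf by leaf. Leaf $j$ owns the blocks

$$\{c_{j-1},p_j\},\ \{y_{j,1}\},\ \dots,\ \{y_{j,m}\},$$

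where $c_0$ is omitted. There are $N(m+1)$ blocks in all.

**Lemma 3.2.** *At every point, the singular values of $G'$ lie in*

$$\big[\,1/(CD),\ C(D+m\sqrt N)\,\big],$$

*and $\|G''\|\le CD^{7/2}$. The third derivative of $G$ is bounded.*

**Proof.** We use three facts repeatedly. Nodes of equal height depend on disjoint sets of variables. We have $(1+4\eta)^D\le e^{2/5}$. Finally, as a function of $d$, a threshold at height $i$ satisfies

$$\|\nabla\tau_\nu\|\le2^{i/2},\qquad\|\nabla^2\tau_\nu\|\le1.\tag{3.7}$$

*First derivatives.* The nonlinear components are functions of the vectors $p=(p_j)$, $(c_j)$ and $d=(d_j)$. These depend linearly on $y$ with norm at most $\sqrt3$, so we may treat them as independent variables. By (3.6),

$$\nabla s_\nu=\sigma_a\nabla s_{\nu'}+\sigma_b\nabla s_{\nu''}+\sigma_c\nabla c_j+(1-\sigma_a)\nabla\tau_{\nu'}.\tag{3.8}$$

At height $i$, let $a_i$ be the supremum of the norm of the gradient with respect to $p$ and $(c_j)$. Let $b_i$ be the corresponding supremum for $d$. Then $a_0=1$, $b_0=0$, and Lemma 3.1(iii) gives

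$$a_i^2\le(1+4\eta)^2a_{i-1}^2+1,\qquad b_i\le(1+4\eta)b_{i-1}+C2^{i/2}.$$

The first inequality uses the fact that $c_j$ occurs in neither child. Consequently $a_i\le C\sqrt{i+1}$ and $b_i\le C2^{i/2}$.

The same bounds hold for $\xi_j$ and $\omega_j$ at height $i$. Since the variables are disjoint, they also hold for the joint Jacobian of all these components at that height. Summing squares over the heights gives the bound $CD$ with respect to $p$ and $(c_j)$, and $C\sqrt N$ with respect to $d$. The latter term is absent when $m=0$. With (3.5), we obtain $\|G'\|\le C(D+m\sqrt N)$.

*Second derivatives.* The argument of $\Phi_i$ in (3.6) has a Jacobian of norm at most $C2^{i/2}$. Let $e_i$ be the supremum of $\|\nabla^2s_\nu\|$ at height $i$. Differentiating (3.8) gives

$$e_i\le(1+4\eta)e_{i-1}+C+\frac{C2^i}{\eta^22^i},\qquad e_0=0.$$

Thus $e_i\le CD^3$. By the chain rule, the same bound holds for the Hessians of $\xi_j$ and $\omega_j$. By disjointness, it holds for the joint second derivative at each height. Summing squares over the heights gives $\|G''\|\le CD^{7/2}$. All maps in the construction have bounded derivatives of orders one to three, so $G'''$ is bounded.

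*The smallest singular value.* Fix a direction $\dot y$ and put $\dot G=G'(y)\dot y$. Let $A_i$ be the Euclidean norm of the numbers $\dot s_\nu$ at height $i$. Let $W_i$ be that of the pairs $(\dot\xi_j,\dot\omega_j)$ at height $i$. Lemma 3.1(iv), applied to (3.6), gives

$$|\dot s_{\nu'}|+|\dot s_{\nu''}|\le(1+3\eta)|\dot s_\nu|+3|\dot\tau_{\nu'}|+3(|\dot\xi_j|+|\dot\omega_j|).$$

Taking Euclidean norms over the nodes and using (3.7), we get

$$A_{i-1}\le(1+3\eta)A_i+3\cdot2^{i/2}\|\dot d\|+5W_i.$$

Now $A_D=|\dot s|$, $\ \sqrt N\|\dot d\|\le\|\dot z\|$, and $\sum_iW_i\le\sqrt D\|\dot G\|$. Therefore

$$A_i\le C\sqrt D\,\|\dot G\|\qquad(0\le i\le D).$$

In particular this bounds $\|\dot p\|=A_0$. By the second inequality in Lemma 3.1(iv), the numbers $\dot c_j$ at height $i$ have norm at most

$$C(A_i+2^{i/2}\|\dot d\|+W_i)\le C\sqrt D\|\dot G\|.$$

Summing squares over the heights gives $\|(\dot c_j)\|\le CD\|\dot G\|$. The remaining coordinates are controlled by (3.5). Hence $\|\dot y\|\le CD\|\dot G\|$. ∎

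**Lemma 3.3.** *The map $G$ is a chain, and $\|G(0)\|=10N$. If $y\in E_k$ with $k<N(m+1)$, then $\|G(y)\|>5N$. Moreover, if leaf $j$ owns block $k+1$, the following hold in a neighbourhood of $y$:*

*(a) $\xi_t=c_t$ and $\omega_t=p_{t+1}$ for all $t\ge j$;*

*(b) $s$, and $\xi_t,\omega_t$ for $t<j$, depend only on the first $k+1$ blocks.*

**Proof.** Lemma 3.1(ii) and (3.6) give $s_\nu-\tau_\nu\le s_{\nu''}-\tau_{\nu''}$. Iterate this down to the last leaf $t$ below $\nu$. If $q_t=0$, then $d_t=-p_t$, and so

$$s_\nu-\tau_\nu\le p_t-\sqrt{1+p_t^2}<0.\tag{3.9}$$

At the given point, $q_t=0$ for all $t\ge j$. All variables owned by later leaves vanish as well.

We show by induction on height that, whenever $j(\nu)\ge j$, the argument of $\Phi_i$ at $\nu$ lies in the interior of the identity region of Lemma 3.1(i). Put $t=j(\nu)$. The first argument is negative by (3.9). The second is $c_t=0$. The induction hypothesis applies to all internal nodes of the right subtree, so near $y$ the third argument equals $p_{t+1}$, which vanishes at $y$.

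This proves (a). It also shows that $s_\nu=s_{\nu'}$ near $y$ at all these nodes.

Next follow the path from leaf $j$ to the root. At the leaf the progress is $p_j$. If the path enters a node from its left child, the progress is passed on unchanged. If it enters from the right child, (3.6) adds dependence only on leaves before $j$ and on variables $c_t$ with $t<j$. Nodes to the left of the path depend only on such variables too. This proves (b).

The components in (b) occupy positions in the first $k+1$ blocks. Each $z_{t,l}$ is a homogeneous linear function of its own block and the preceding one. Together with (a), this proves (2.2). Taking $k=0$ shows that the only nonzero component of $G(0)$ is $-10N$.

Finally, $q_N=0$. By (3.9), (3.6) and (3.5),

$$s<\tau=\sum_{t=1}^N\sqrt{1+d_t^2}+3\eta DN\le1.3N+\sqrt N\|d\|\le1.3N+\|z\|.$$

Consequently $\sqrt2\,\|G(y)\|\ge|10N-s|+\|z\|>8.7N$, and so $\|G(y)\|>5N$. ∎

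The dependence of the thresholds on $d$ is what makes the two costs multiply. A method can increase $p_j$ without solving the linear equations of leaf $j$, but the threshold then increases as well, and the next leaf stays hidden.

## 4. Global convergence and optimality

**Theorem 4.1.** *Assume (1.2) and let $0<\varepsilon\le1/2$. Put $J=\lceil\log_2(1/\varepsilon)\rceil$. Algorithm 2.2 stops after at most $8h+4J$ iterations and at most*

$$48h+41\kappa\sqrt h+37\kappa J$$

*queries.*

**Proof.** Put $r_k=\|g_k\|$ and $h_k=\lambda_k/\mu^2$. We have $Q_k(0)=r_k^2$ and

$$\min_vQ_k(v)=\lambda_kg_k^T(H_kH_k^T+\lambda_kI)^{-1}g_k\le\frac{h_k}{1+h_k}r_k^2.$$

For a positive definite quadratic with condition number at most $\chi$, $i$ conjugate gradient steps multiply the optimality gap by at most $4e^{-4i/\sqrt\chi}$ [15]. Our choice of $i_k$ makes this factor smaller than $1/2$. Hence

$$Q_k(v_k)\le r_k^2\Big(1-\frac1{2(1+h_k)}\Big).$$

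Taylor's formula and the arithmetic–geometric mean inequality give

$$r_{k+1}\le\|g_k+H_kv_k\|+\frac M2\|v_k\|^2\le\frac{r_k^2+Q_k(v_k)}{2r_k}\le r_k\Big(1-\frac1{4(1+h_k)}\Big).\tag{4.1}$$

For $0\le j<J$, consider the iterations with $2^{-j-1}r_0<r_k\le2^{-j}r_0$. Put $t_j=2^{-j}h_0\le2^{-j}h$. By (4.1), there are at most $4(1+t_j)$ such iterations. In each of them,

$$i_k\le2+\frac{\sqrt2\,\kappa}{\sqrt{1+t_j}}.$$

Together they use at most $24(1+t_j)+12\kappa(1+\sqrt{t_j})$ queries. Summing over $j$ and adding the final evaluation proves the theorem. ∎

The next lemma is classical [4,10]. We include a short proof in our model.

**Lemma 4.2.** *For $\kappa>1$ and $h>0$, we have $\mathcal N(\kappa,h,\varepsilon)\ge\frac12(\kappa-1)\ln(1/\varepsilon)$.*

**Proof.** Suppose that $K$ queries suffice, and put $\rho=(\kappa-1)/(\kappa+1)$. Let $A$ be the lower bidiagonal matrix of order $K+2$ with diagonal $(\sqrt{1-\rho^2},1,\dots,1)$ and subdiagonal entries $-\rho$. Gershgorin's theorem for $A^TA$ places the singular values of $A$ in $[1-\rho,1+\rho]$.

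The map $G(y)=Ay-(1,0,\dots,0)^T$ is a chain with blocks of size one. The vector

$$w=\big(1,\ \sqrt{1-\rho^2}\,\rho^{-1},\ \dots,\ \sqrt{1-\rho^2}\,\rho^{-K},\ 0\big)$$

is orthogonal to $AE_K$ and has norm $\rho^{-K}$. Hence $\|G(y)\|\ge\rho^K$ on $E_K$. Lemma 2.1 forces $\rho^K\le\varepsilon$, and $\ln(1/\rho)\le2/(\kappa-1)$. ∎

**Proof of Theorem 1.1.** The upper bound is Theorem 4.1.

By Lemmas 3.2 and 3.3, $G_{D,m}$ satisfies (1.2) with constants such that $\mu_0\le1\le L_0$ and

$$\frac{L_0}{\mu_0}\le C_0D(D+m\sqrt N),\qquad \frac{M_0R_0}{\mu_0^2}\le C_0ND^6,\tag{4.2}$$

where $C_0\ge1$ is absolute. Assume $\kappa\ge8C_0\Lambda^2$.

If $h<2C_0$, then $h+\kappa\sqrt h\le C\kappa$, and Lemma 4.2 proves the lower bound.

Otherwise, let $D\ge1$ be the largest integer with $C_02^DD^6\le h$. Then

$$D\le2\Lambda,\qquad N\ge\frac{h}{128\,C_0D^6},\qquad \kappa\ge2C_0D^2.$$

Choose

$$m=\left\lfloor\frac{\kappa}{2C_0D\sqrt N}\right\rfloor.$$

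By (4.2), condition (2.1) holds.

Consider a deterministic method making fewer than $N(m+1)$ queries in dimension $n\ge4N(m+1)$. By Lemmas 2.1 and 3.3, there is a $U$ for which its output satisfies

$$\|G^U(x)\|>5N=\tfrac12\|G^U(0)\|.$$

Therefore

$$\mathcal N(\kappa,h,\varepsilon)\ge N(m+1)\ge\max\Big\{N,\ \frac{\kappa\sqrt N}{2C_0D}\Big\}\ge c\Big(\frac h{\Lambda^6}+\frac{\kappa\sqrt h}{\Lambda^4}\Big).\tag{4.3}$$

Averaging (4.3) with Lemma 4.2 completes the proof. ∎

## 5. Full derivative information and symmetric systems

The number of outer iterations in Theorem 4.1 is also nearly optimal in $h$, even if the Newton equations are solved exactly.

**Theorem 5.1.** *Let $h\ge C$ and $\kappa\ge C\Lambda^2$, and let the dimension be sufficiently large. Suppose that a query at $x$ returns $g$ and all its derivatives at $x$. Every deterministic method then needs at least $ch/\Lambda^6$ queries to halve the residual of some smooth system satisfying (1.2).*

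**Proof.** Choose $D$ as above and take $m=0$. Write

$$G^U(x)=x+U(G-\mathrm{id})(U^Tx).$$

By Lemma 3.3(a,b), near any $y\in E_k$ with $k<N$, the map $G-\mathrm{id}$ takes values in $E_{k+1}$ and depends only on the first $k+1$ blocks. In the proof of Lemma 2.1, the columns already fixed therefore determine all derivatives at the queried point. Thus fewer than $N$ queries cannot halve the residual. ∎

For a bijective map $g$, the *Newton path* is the set $\{g^{-1}(tg(0)):0\le t\le1\}$.

**Theorem 5.2.** *Let $h\ge C$ and $\kappa\ge C\Lambda^2$, and let the dimension be sufficiently large. For every deterministic method making at most $c(h+\kappa\sqrt h)/\Lambda^6$ queries, there is a smooth bijection $g$ such that:*

1. *its Jacobian is symmetric and nonsingular everywhere;*
2. *the bounds (1.2) hold on an open convex set containing the Newton path;*
3. *the method fails to halve the residual.*

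**Proof.** Choose $G=G_{D,m}$ as in Section 4 for the parameters $\kappa/4$ and $h/16$. The gradient of $f(y,w)=w^TG(y)$ and its Jacobian are

$$\widehat G(y,w)=\begin{pmatrix}G'(y)^Tw\\G(y)\end{pmatrix},\qquad 
\widehat G'(y,w)=\begin{pmatrix}S&G'(y)^T\\G'(y)&0\end{pmatrix},$$

where $S=\sum_iw_i\nabla^2G_i(y)$. Since $G$ is bijective and $G'$ is nonsingular, $\widehat G$ is bijective and $\widehat G'$ is nonsingular. The Newton path lies in $\{w=0\}$, and $\|\widehat G(0)\|=R_0$.

We have

$$\|S\|\le M_0\|w\|,\qquad\|\widehat G''\|\le3M_0+\|w\|\sup\|G'''\|.$$

For sufficiently small $\delta>0$, the Jacobian bounds therefore hold on $\{\|w\|<\delta\}$ with constants $\mu_0/2$, $2L_0$ and $4M_0$. These constants satisfy (2.1).

If $y\in E_k$ with $k<N(m+1)$, Lemma 3.3(a,b) shows that the range of $S$ lies in $E_{k+1}$. Hence $\widehat G$ is a chain for the subspaces $E_k\times E_k$. Also $\|\widehat G(y,w)\|\ge\|G(y)\|$. Lemma 2.1 and the estimate in (4.3) now apply. The embedding and the rescaling preserve symmetry and the stated properties of the neighbourhood. ∎

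## 6. Conclusions

Under the classical global assumptions (1.2), and for $\kappa\ge C\ln^2(3+h)$, the deterministic dimension-independent cost of solving a nonlinear system is

$$h+\kappa\sqrt h+\kappa\log(1/\varepsilon),$$

up to a power of $\ln(3+h)$ in the first two terms. A regularized Krylov method with unit steps attains it. No deterministic line search, acceptance rule or reuse of Krylov subspaces can improve the exponents.

We have not removed the logarithmic factor or treated randomized methods. We also have not determined the complexity of symmetric systems whose Jacobian bounds hold on the whole space.
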